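\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathfrak X}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fold}{\operatorname{Fold}}

\begin{document}

\title{Near-Linear Certified Formulations for\\ Wasserstein Robust Portfolio Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large a linear program must be to solve Wasserstein robust expected-utility portfolio selection within a certified tolerance $\eta$. For $n$ assets, $N$ samples and a box support, the hyperplane--dual formulation of Hsieh and Gan has size of order $nN\eta^{-1/2}$. We construct a single linear program with the same certificate whose size is $O(nN\log^8(n/\eta))$ for bounded leverage and returns. The dependence on the tolerance improves exponentially, and the size stays nearly linear in the data. The construction covers the $\ell_1$ and $\ell_\infty$ ground norms, short sales, and every analytic utility with positive slope and negative curvature, including logarithmic, power and exponential utility. For general polyhedral supports we prove, with no complexity assumption, that the exponent $1/2$ cannot be lowered, even for one sample and logarithmic utility.
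\end{abstract}

\section{Introduction}

A portfolio fitted to a finite record of returns inherits the sampling error of that record. Distributionally robust optimization (DRO) limits this effect by scoring each portfolio under the least favorable distribution near the data. Order-$1$ Wasserstein balls are a standard choice of neighborhood, since they contain returns that were never observed and come with finite-sample guarantees~\cite{MEK,KSW}.

The price is computational. After dualization, each sample contributes a constraint that involves minimizing a concave utility plus a convex transport cost over the whole support. A finite model is obtained by replacing the utility with tangent lines, and accuracy $\eta$ takes on the order of $\eta^{-1/2}$ of them. Our aim is to decide when this factor can be removed.

\subsection{Related Work and Computational Gap}

Finite reformulations for piecewise-affine losses are due to Mohajerin Esfahani and Kuhn~\cite{MEK}. Recent work includes oracle-based algorithms for piecewise-concave losses~\cite{CFS} and a shrinkage heuristic~\cite{MCW}. Li~\cite{Li} obtains a finite convex program for a different Kelly model, in which transport acts on log-returns.

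The closest work is that of Hsieh and Gan~\cite{HG}, which builds on the tangent approximation of~\cite{Hsieh}. For a support described by $r_\X$ inequalities and the $\ell_1$ ground norm, their main result gives a linear program (LP) with $O((n+r_\X)N\eta^{-1/2})$ variables and constraints, whose value error and optimality gap are at most $\eta$ \cite[Theorem~3.6, Remark~3.8, Proposition~3.10]{HG}. For long-only portfolios on a box, they also give an exact model with up to $N2^n$ constraints, together with a sorting procedure that separates them. Selvi et al.~\cite{SBHW} likewise solve an exponential-size model of robust logistic regression in polynomial time. Separation yields iterative algorithms, but it does not yield a small formulation.

Lifted LPs of size logarithmic in $1/\eta$ go back to the approximation of the second-order cone by Ben-Tal and Nemirovski~\cite{BN}; see~\cite{YX} for approximations of the exponential cone. These results treat one nonlinear constraint at a time, so applying them to the exact model leaves its $N2^n$ constraints in place. To our knowledge, no LP for this problem was known whose size is polynomial in both $n$ and $\log(1/\eta)$.

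\subsection{Computational Contributions}

This paper makes two contributions. First, for box supports, we replace the factor $\eta^{-1/2}$ by a polylogarithm while keeping the factor $nN$ (Theorem~\ref{thm:main}). The LP is explicit, its constraints do not depend on the radius, and it allows arbitrary polyhedral portfolio constraints. It requires an analytic utility with negative curvature, whereas the size bound of~\cite{HG} requires only a Lipschitz derivative. Every experiment in~\cite{HG} falls within our setting.

Second, we show that a restriction on the support is unavoidable (Theorem~\ref{thm:lower}). There are supports of dimension and description size $\eta^{-o(1)}$ on which every certified LP has $\eta^{-1/2+o(1)}$ inequalities. Thus the exponent in~\cite{HG} is optimal for general polyhedra.

\paragraph{Notation}
We write $\ip xy=x^\top y$, $e_i$ for the $i$th unit vector, $s_+=\max\{s,0\}$, and $\mathbf 1[\cdot]$ for an indicator. The \emph{size} of a linear system is its total number of variables, constraints and nonzero coefficients. A \emph{representation} of a set is a linear system whose solution set projects onto it.

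\section{Preliminaries}

This section states the model and the guarantee that we require of an approximation.

\subsection{Support and Ambiguity Set}

Returns lie in a compact polyhedron $\X\subset\R^n$ described by $r_\X$ inequalities. The samples $\widehat x_1,\dots,\widehat x_N\in\X$ have empirical distribution $\widehat{\mathbb F}$. For $\varepsilon>0$, the ambiguity set $\mathcal B_\varepsilon(\widehat{\mathbb F})$ consists of the distributions on $\X$ that can be coupled with $\widehat{\mathbb F}$ at expected $\ell_p$ distance at most $\varepsilon$.

\subsection{Robust Portfolio Problem and Certified Formulations}

Portfolios lie in a nonempty compact polyhedron $\W$. Fix an interval $Y=[\underline y,\overline y]$, with $\underline y<\overline y$, that contains $\ip wx$ for all $w\in\W$ and $x\in\X$. Throughout, the utility $U$ is real-analytic in a neighborhood of $Y$, with $U'>0$ and $U''<0$ on $Y$. We put $\V=[\underline v,\overline v]:=U(Y)$. Constants in upper bounds depend only on $U$ and $Y$.

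\begin{problem}[Robust Expected-Utility Problem]
Find
\[
V^\star:=\max_{w\in\W}\phi(w),\qquad
\phi(w):=\inf_{\mathbb F\in\mathcal B_\varepsilon(\widehat{\mathbb F})}\mathbb E^{\mathbb F}\bigl[U(\ip wX)\bigr].
\]
\end{problem}

\begin{definition}[Certified Formulation]
Consider a maximization LP whose variables include $w$ and whose constraints include $w\in\W$. Let $\widehat\phi(w)$ be its value when $w$ is held fixed. The LP is \emph{$\eta$-certified} if $\phi\le\widehat\phi\le\phi+\eta$ on $\W$.
\end{definition}

\begin{remark}[Value and Optimality Guarantees]
The value of an $\eta$-certified LP lies in $[V^\star,V^\star+\eta]$, and each optimal portfolio $\widehat w$ satisfies $\phi(\widehat w)\ge\widehat\phi(\widehat w)-\eta\ge V^\star-\eta$. The hyperplane--dual LP is $\eta$-certified, as shown in the proof of \cite[Proposition~3.10]{HG}.
\end{remark}

\section{Main Results}

We start from the usual dual problem. We then develop two tools for constraints indexed by a cube and combine them into the near-linear formulation. The section ends with the lower bound for general supports.

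\begin{lemma}[Wasserstein Duality]\label{lem:dual}
For every $w\in\W$,
\[
\phi(w)=\sup_{\lambda\ge0}\Bigl\{-\lambda\varepsilon+\frac1N\sum_{j=1}^N\psi_j(w,\lambda)\Bigr\},
\qquad
\psi_j(w,\lambda):=\min_{x\in\X}\bigl\{U(\ip wx)+\lambda\|x-\widehat x_j\|_p\bigr\}.
\]
\end{lemma}
\begin{proof}
This is \cite[Lemma~3.1]{HG} for the feasible set $\{w\}$; see also~\cite{MEK}.
\end{proof}

\subsection{Chain Interpolation}

On a box, the adversary in $\psi_j$ selects a set of coordinate moves. We model the moves as $\nu\ge0$ \emph{items} with weights $\delta_i>0$. The items are divided into at most $\ell$ nonempty \emph{classes}, where $\ell\ge1$, and items in one class have equal weight. For $z\in\{0,1\}^\nu$, let $\zeta(z):=\sum_i\delta_iz_i$, and let $k_c(z)$ count the selected items of class $c$. We write $A\succeq B$ if $A(z)\ge B(z)$ for all $z\in\{0,1\}^\nu$. An \emph{affine variable} is an affine function of $z$ whose $\nu+1$ coefficients are decision variables.

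For an ordering $\pi$ of the items, put $t_0:=0$ and $t_k:=\delta_{\pi_1}+\dots+\delta_{\pi_k}$. For a function $f$ of a real variable $t$, define
\[
[f]_\pi(z):=f(0)+\sum_{k=1}^\nu\bigl(f(t_k)-f(t_{k-1})\bigr)z_{\pi_k},
\qquad \Lambda_\pi:=[t^2]_\pi-\zeta^2 .
\]
The affine function $[f]_\pi$ agrees with $f(\zeta)$ at the prefixes of $\pi$. It is linear in $f$, with $[1]_\pi=1$ and $[t]_\pi=\zeta$.

\begin{lemma}[Chain Interpolation]\label{lem:chain}\leavevmode
\begin{enumerate}
\item[(i)] If $A$ is affine and $A\succeq f(\zeta)$, then $A\succeq B$ for some convex combination $B$ of the functions $[f]_\pi$.
\item[(ii)] If $f:\R\to\R$ is convex, then $[f]_\pi\succeq f(\zeta)$. In particular, $\Lambda_\pi\succeq0$.
\item[(iii)] Let $f:\R\to[0,\infty)$ be $\Gamma$-Lipschitz, with $\Gamma,\gamma>0$. Suppose that for each $t$, either $f(t)\ge\Gamma^2/(2\gamma)$ or $f$ is convex on $[t-\Gamma/\gamma,t+\Gamma/\gamma]$. Then $[f]_\pi+\gamma\Lambda_\pi\succeq0$.
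\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{lemma}[Sorting-Network Representations]\label{lem:sort}
Let $A$ be an affine variable.
\begin{enumerate}
\item[(i)] For decision variables $H_c(k)$, the constraint $A\succeq\sum_cH_c(k_c)$ has a representation of size $O((\nu+1)\log(\nu+2))$.
\item[(ii)] The constraint $A\succeq\zeta^2$ has a representation of size $O(\ell(\nu+1)\log(\nu+2))$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}[Relation to Existing Polyhedral Results]
Parts (i) and (ii) of Lemma~\ref{lem:chain} are classical facts about the greedy algorithm~\cite{Edmonds,Lovasz}. Part (iii) is what allows us to use nonconvex functions. Lemma~\ref{lem:sort}(i) is the method of Goemans~\cite{Goemans}, and one network per weight class also appears in~\cite{HR}. Up to a change of variables, the constraint in Lemma~\ref{lem:sort}(ii) consists of Queyranne's scheduling inequalities~\cite{Queyranne}.
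\end{remark}

\subsection{Folded Tangent Approximation}

We now impose a continuum of tangent inequalities at once. The inequality at the tangent point $\sigma$ is split into a telescoping sum over scales. Each term is periodic in $\sigma$, so only one period has to be constrained. This is akin to the folding in~\cite{BN}. The idea of sharing variables between distant patches and absorbing the resulting error appears in~\cite{Shitov,KSZ}.

Fix a bounded half-open interval $\Sigma$ and constants $r>0$ and $0<c_0\le1\le C_0$. Let $\Omega$ be the set of complex numbers at distance less than $r$ from $\Sigma$. Call a convex $C^1$ function $g:\R\to\R$ \emph{regular of degree $P$} if it agrees on $\Omega\cap\R$ with a polynomial of degree at most $P$ whose second derivative is at least $c_0$ on $\Omega\cap\R$ and has modulus at most $C_0$ on $\Omega$. Its tangents are
\[
T_\sigma(v):=g(\sigma)+g'(\sigma)(v-\sigma),\qquad\sigma\in\Omega,
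\]
where the polynomial is used for complex $\sigma$.

For an integer $R\ge2$, the \emph{level-$m$ cells} are the $R^m$ consecutive half-open intervals of length $h_m:=|\Sigma|R^{-m}$ that partition $\Sigma$. On a cell $I$ with center $\sigma_I$, the \emph{local coordinate} $\xi$ is given by $\sigma=\sigma_I+\xi h_m/2$. For a polynomial $\Delta=\sum_{i=0}^P\Delta_i\xi^i$ whose coefficients are functions of $z$, write
\[
\Delta\trianglerighteq-B\quad\text{if}\quad \Delta_0\pm2^i\Delta_i+B\succeq0\ \text{ for }i=1,\dots,P\text{ and both signs.}
\]

\begin{definition}[Folded System]
Fix $\theta,\tau\in(0,1)$ and integers $R,Q,\bar m\ge2$. Let $A_0$ be an affine variable and put $\Lambda:=A_0-\zeta^2$. Let $\Pi(\sigma)$ be a polynomial of degree at most $P$ whose coefficients are affine variables. For $m=1,\dots,\bar m$, introduce a function $F_m(\sigma)$ that is such a polynomial in the local coordinate on each level-$m$ cell. Cells whose indices agree modulo $Q$ share the same polynomial. We write $\Pi\in\Fold_g(A_0)$ for the system
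\begin{align}
\Pi-F_1&\trianglerighteq0&&\text{on each level-$1$ cell},\label{eq:F1}\\
F_m-F_{m+1}&\trianglerighteq-(\theta/\bar m)\Lambda&&\text{on each level-$(m+1)$ cell},\quad 1\le m<\bar m,\label{eq:F2}\\
F_{\bar m}&\trianglerighteq-\tau&&\text{on each level-$\bar m$ cell}.\label{eq:F3}
\end{align}
\end{definition}

\begin{lemma}[Folding]\label{lem:fold}
Let $g$ be regular of degree $P$, and let $L\ge1$. Suppose that $\ell$, $P$, $1/\theta$, $\log(1/\tau)$ and $\log(\nu+2)$ are $O(L)$. Then $R,Q,\bar m$ can be chosen so that the folded system has a representation of size $O((\nu+1)L^6)$, with a constant depending on $|\Sigma|,r,c_0,C_0$, and the following hold.
\begin{enumerate}
\item[(i)] If $\Pi\in\Fold_g(A_0)$, then $\Pi(\sigma)\succeq-\theta\Lambda-\tau$ for all $\sigma\in\Sigma$.
\item[(ii)] For every ordering $\pi$ and all $\alpha\in\R$, $|\beta|\le1$ and $\rho\in[0,1]$,
\[
\rho\,\bigl[g(\alpha+\beta t)-T_\sigma(\alpha+\beta t)\bigr]_\pi\in\Fold_g\bigl([t^2]_\pi\bigr).
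\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\subsection{Near-Linear Approximation on Box Supports}

Folding loses the amount $\theta\Lambda$. We recover it by setting aside a small quadratic part of the inverse utility $G:=U^{-1}$.

The function $G$ is analytic near $\V$, with $G',G''>0$ there. Choose $\Sigma\supset\V$ whose closure lies in this neighborhood. The Chebyshev coefficients of a function analytic near a compact interval decay geometrically \cite[Theorem~8.1]{Trefethen}. Hence the partial sums and their derivatives converge geometrically on a complex neighborhood of the interval. We may therefore fix $r,c_0,C_0$ so that, for all small $\tau$, some partial sum $\widetilde G$ of degree $P=O(\log(1/\tau))$ satisfies
\[
|\widetilde G-G|\le\tau\ \text{on }\V,\qquad
\widetilde G'\ge c_0,\ \ \widetilde G''\ge2c_0\ \text{on }\Omega\cap\R,\qquad
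|\widetilde G''|\le C_0-1\ \text{on }\Omega .
\]
Put
\[
Z:=\tfrac32(\overline v-\underline v),\qquad \kappa:=\frac{c_0}{4(1+\ell Z)},\qquad\theta:=\frac\kappa{20}.
\]
Let $g(v):=\widetilde G(v)-2\kappa v^2$ on $\Omega\cap\R$, continued to $\R$ by its tangents at the two endpoints. Then $g$ is regular, and $T_\sigma$ below denotes its tangent. Let $\Fold_{\rm sq}$ be the folded system for the function $v^2$, with degree $2$, on a fixed interval containing $\V$, $[0,Z]$ and $\V+[0,Z]$.

Let $\mathcal C$ be the set of triples $(E,\mu,a)$, with $E$ affine and $\mu,a\in\R$, for which there are affine variables $A_0,A_1,A_2$, polynomials $\Pi_1,\Pi_2,\Pi_3$ and scalars $b_0,b_1,b_2$ such that
\begin{gather}
A_0\succeq\zeta^2,\qquad E+\tau\succeq A_1+2\kappa A_2,\label{eq:C1}\\
A_1-T_\sigma(a-\mu\zeta)\in\Fold_g(A_0),\qquad \Pi_1,\Pi_2,\Pi_3\in\Fold_{\rm sq}(A_0),\label{eq:C2}\\
\begin{aligned}
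2\bigl(A_2-2\sigma(a-\mu\zeta)+\sigma^2\bigr)={}&\tfrac49(A_0-2s\zeta+s^2)+(b_0+b_1\sigma+b_2s)(\zeta-s)\\
&+2\Pi_1(\sigma+s)+2\Pi_2(\sigma)+2\Pi_3(s).
\end{aligned}\label{eq:C3}
\end{gather}
Here \eqref{eq:C3} is an identity of polynomials in $(\sigma,s,z)$. Comparing coefficients turns it into $O(\nu+1)$ linear equations.

\begin{proposition}[Certified Utility Constraint on a Cube]\label{prop:core}
Suppose that $\sum_i\delta_i\le\ell Z$ and that $\ell$, $\log(1/\tau)$ and $\log(\nu+2)$ are $O(L)$. Then $\mathcal C$ has a representation of size $O((\nu+1)L^6)$. Moreover, for $\mu\in[2/3,1]$ and $a\in\V$:
\begin{enumerate}
\item[(i)] If $E(z)\in Y$ and $U(E(z))+\mu\zeta(z)\ge a$ for all $z\in\{0,1\}^\nu$, then $(E,\mu,a)\in\mathcal C$.
\item[(ii)] If $(E,\mu,a)\in\mathcal C$, then $U(y)+\mu\zeta(z)\ge a-9\tau/c_0$ for all $z\in\{0,1\}^\nu$ and all $y\in Y$ with $y\ge E(z)$.
\end{enumerate}
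\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{theorem}[Near-Linear Certified Reformulation]\label{thm:main}
Let $\X=\{x:x_{\min}\le x\le x_{\max}\}$ and $p\in\{1,\infty\}$. Let $\omega,\bar d>0$ satisfy $\|w\|_1\le\omega$ on $\W$ and $\|x_{\max}-x_{\min}\|_\infty\le\bar d$. For $\eta\in(0,1)$, put
\[
L:=\log_2\Bigl(2+\frac{n(1+\omega\bar d)}{\eta}\Bigr).
\]
For each sample $j$ there is an explicit polyhedron $\mathcal P_j$, independent of $\varepsilon$ and with a representation of size $O(nL^8)$, such that for all $w\in\W$, $\lambda\ge0$ and $a\in\R$,
\begin{equation}\label{eq:sandwich}
a\le\psi_j(w,\lambda)\ \Longrightarrow\ (w,\lambda,a)\in\mathcal P_j\ \Longrightarrow\ a\le\psi_j(w,\lambda)+\eta .
\end{equation}
Consequently, for every $\varepsilon>0$, the linear program
\begin{equation}\label{eq:LP}
\max_{w\in\W,\ \lambda\ge0,\ a_j}\ -\lambda\varepsilon+\frac1N\sum_{j=1}^Na_j
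\qquad\text{s.t.}\quad(w,\lambda,a_j)\in\mathcal P_j,\quad j=1,\dots,N,
\end{equation}
is $\eta$-certified. Apart from the description of $\W$, its size is $O(nNL^8)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}[Comparison of Formulation Sizes]
With $M=\Theta(\eta^{-1/2})$ hyperplanes, the LP of \cite[Theorem~3.6]{HG} has $\Theta(nNM)$ variables on a box. Its long-only specialization \cite[Corollary~3.7]{HG} has $\Theta((n+N)M)$ rows and, for generic data, $\Theta(nNM)$ nonzero coefficients. The size of \eqref{eq:LP} exceeds the number $nN$ of data entries only by a polylogarithmic factor. This comparison is asymptotic. We have not optimized the constants or the exponent $8$, and at the tolerance $10^{-3}$ used in~\cite{HG} the hyperplane model is much smaller.
\end{remark}

\subsection{Optimality of the Square-Root Rate on Polyhedral Supports}

The next result shows that Theorem~\ref{thm:main} cannot be extended to arbitrary supports.

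\begin{theorem}[Lower Bound for Certified Formulations]\label{thm:lower}
Let $U(y)=\log(1+y)$, $p=1$ and $N=1$, and let $\W$ be the unit simplex. For every $\beta>0$ and every sufficiently small $\eta$, there are a polyhedral support $\X\subseteq[-1/2,0]^n$ with $n+r_\X\le\eta^{-\beta}$, a sample and a radius for which every $\eta$-certified LP has at least $\eta^{-1/2+\beta}$ inequalities.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}[Sharpness of the Hyperplane--Dual Bound]
Taking $\beta$ small shows that no size bound of the form $\operatorname{poly}(n,r_\X,N)\,\eta^{-\alpha}$ with $\alpha<1/2$ holds for all polyhedral supports. The bound of~\cite{HG} has $\alpha=1/2$.
\end{remark}

\section{Conclusion}

The cost of accuracy in Wasserstein robust portfolio optimization depends on the shape of the support. On a box, an analytic utility with positive slope and negative curvature admits a certified LP whose size is nearly linear in the data and polylogarithmic in $1/\eta$. On general polyhedra, the exponent $1/2$ of the supporting-hyperplane method is optimal among all certified LPs. Both results concern formulation size, and we report no experiments. We leave open whether the construction can be made competitive at ordinary tolerances, and whether it has a conic analogue for $1<p<\infty$.

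\appendix

\section{Technical Proofs}\label{app:upper}

For a vector $k=(k_c)$ of counts, $z^k$ denotes the point that selects the first $k_c$ items, in index order, of each class $c$. If $A$ is affine, then $A(z^k)$ is \emph{separable} in $k$, that is, a constant plus a sum of functions of the individual $k_c$.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
(i) Each $z\in[0,1]^\nu$ is a convex combination of the prefixes of an ordering $\pi$ that sorts it decreasingly. At these prefixes $A\ge f(\zeta)=[f]_\pi$. Hence $\min_{z\in[0,1]^\nu}\max_\pi(A-[f]_\pi)(z)\ge0$, and the minimax theorem gives the convex combination.

(ii) Fix $z$ and write $\zeta=\zeta(z)$. For $t\in(t_{k-1},t_k)$, put $e(t):=z_{\pi_k}-\mathbf 1[t<\zeta]$. Then $|e|\le1$, $\int e=0$ and $e(t)(t-\zeta)\ge0$. For any locally Lipschitz $f$ and any $s\in\R$,
\[
[f]_\pi(z)=f(\zeta)+\int_0^{t_\nu}e(t)\bigl(f'(t)-s\bigr)\,dt .
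\]
If $f$ is convex and $s$ is a subgradient at $\zeta$, the integrand is nonnegative.

(iii) Applying the same formula also to $t^2$ gives
\[
[f]_\pi(z)+\gamma\Lambda_\pi(z)=f(\zeta)+\int_0^{t_\nu}e(t)\bigl(f'(t)-s+2\gamma(t-\zeta)\bigr)\,dt .
\]
If $f(\zeta)\ge\Gamma^2/(2\gamma)$, take $s=0$. The integral is then at least $-\int_\R(\Gamma-2\gamma|t-\zeta|)_+\,dt=-\Gamma^2/(2\gamma)$. Otherwise, let $s$ be the right derivative of $f$ at $\zeta$. For $|t-\zeta|<\Gamma/\gamma$ the integrand is nonnegative by convexity. Elsewhere it is nonnegative because $2\gamma|t-\zeta|\ge2\Gamma\ge|f'(t)-s|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sort}]
(i) Sorting networks on $k$ inputs with $O(k\log k)$ comparators exist~\cite{AKS}. Feed the coefficients of $A$ in class $c$ into such a network. For a comparator with inputs $u,v$, lower output $u'$ and upper output $v'$, impose
\[
u'+v'=u+v,\qquad u'\le u,\qquad u'\le v .
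\]
Let $S_c(k)$ be the sum of the first $k$ outputs, stored as a running sum. With new variables $b_c$, impose $b_c+S_c(k)\ge H_c(k)$ for all $k\ge0$, and $\sum_cb_c\le A(0)$.

If $A\succeq\sum_cH_c(k_c)$, then exact sorting with $b_c=\max_k(H_c(k)-S_c(k))$ is feasible. Conversely, take a feasible solution and a point $z$, and mark the inputs with $z_i=1$. At a comparator with exactly one marked input, mark the lower output; with two, mark both. The sum over marked wires never increases. Since the network sorts, the marks end on the first $k_c(z)$ wires. Hence $A(z)\ge A(0)+\sum_cS_c(k_c(z))\ge\sum_cH_c(k_c(z))$.

(ii) Write $\delta_c$ for the weight in class $c$. For each pair $c<c'$, introduce an affine variable $B_{cc'}$ on the items of these two classes. Impose $B_{cc'}\succeq(k_c+k_{c'})^2$ and $A\succeq H(k)$, where
\[
H(k):=\sum_c\delta_c^2k_c^2+\sum_{c<c'}\delta_c\delta_{c'}\bigl(B_{cc'}(z^k)-k_c^2-k_{c'}^2\bigr).
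\]
Part (i) does not involve the weights. It covers the first constraint once the two classes are merged, and it covers the second because $H$ is separable. Each item lies in fewer than $\ell$ pairs, which gives the size bound. These constraints imply $A\succeq\zeta^2$.

The represented set of functions $A$ is convex and upward closed under $\succeq$. By Lemma~\ref{lem:chain}(i), it remains to show that it contains each $[t^2]_\pi$. Let $\pi'$ have the same sequence of classes as $\pi$, but list each class in index order. Let $B_{cc'}$ be the chain interpolant of $t^2$, with unit weights, along the restriction of $\pi'$ to classes $c$ and $c'$. It satisfies its constraint by Lemma~\ref{lem:chain}(ii).

The separable functions $H(k)$ and $[t^2]_{\pi'}(z^k)$ both equal $\zeta^2$ at the prefixes of $\pi'$. Every increment of every $k_c$ occurs along these prefixes, so the two functions coincide. Finally, the coefficient $\delta_{\pi_k}(t_{k-1}+t_k)$ of $[t^2]_\pi$ increases along $\pi$ within each class, and $[t^2]_{\pi'}$ has the same coefficients in sorted order. Thus $[t^2]_\pi(z)\ge[t^2]_{\pi'}(z^{k(z)})=H(k(z))$.
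\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
Take the least integer $R>\max\{288C_0/c_0,\,|\Sigma|/r\}$, and put
\[
\gamma:=\theta/\bar m,\qquad Q:=\bigl\lceil2^{17}C_0^2R/(c_0\gamma)\bigr\rceil .
\]
Let $\bar m\ge2$ be the least integer for which $4C_0(2\nu+1)Qh_{\bar m}^2\le\tau$. Then $\bar m=O(L)$, $Q=O(L^2)$ and $Q\ge4R$.

By periodicity, \eqref{eq:F2} has at most $QR$ distinct instances for each $m$. The whole system therefore consists of $O(\bar mQP)=O(L^4)$ relations of the form $A\succeq0$ or $A+\gamma\Lambda\succeq0$. The latter reads $A/\gamma+A_0\succeq\zeta^2$. In each relation, a coefficient of $A$ involves $O(P)$ variables. By Lemma~\ref{lem:sort}, each relation costs $O((\nu+1)L^2)$, which proves the size bound.

(i) If $\Delta\trianglerighteq-B$, then $|\Delta_i|\le2^{-i}(\Delta_0+B)$ on the cube for $i\ge1$. Hence $\Delta(\xi)\succeq-B$ for $|\xi|\le1$. Now add \eqref{eq:F1}--\eqref{eq:F3}.

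(ii) Since $\Lambda_\pi\succeq0$, a solution for $\rho=1$ can be multiplied by any $\rho\in[0,1]$. So let $\rho=1$.

\emph{Construction.} For a level-$m$ cell $I$, let $g_I$ agree with $g$ on $[\sigma_I-h_m,\sigma_I+h_m]$ and be continued by tangents. For real $v$ and complex $\sigma$ with $|\sigma-\sigma_I|\le h_m$, put $B_I(v,\sigma):=g_I(v)-T_\sigma(v)$. This disc lies in $\Omega$, so
\[
|\partial_vB_I|\le2C_0h_m,\qquad|B_I(\sigma_I,\sigma)|\le C_0h_m^2/2 .
\]
For real $\sigma\in I$, the function $B_I(\cdot,\sigma)$ is convex and nonnegative. It vanishes at $\sigma$ and is at least $c_0h_m^2/8$ at $\sigma\pm h_m/2$. Hence
\begin{equation}\label{eq:growth}
B_I(v,\sigma)\ge\tfrac14c_0h_m|v-\sigma|\qquad\text{if }\sigma\in I\text{ and }|v-\sigma|\ge h_m/2 .
\end{equation}

For $m=1$, let $\chi_I\equiv1$. For $m\ge2$, let $\chi_I(v)$ equal $1$ for $|v-\sigma_I|\le Qh_m/4$, equal $0$ for $|v-\sigma_I|\ge Qh_m/2$, and be linear in between. Writing $I(\sigma')$ for the level-$m$ cell containing $\sigma'$, define
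\[
\Phi_m(v,\sigma):=Qh_m^2+\sum_{\sigma'\in(\sigma+Qh_m\mathbb Z)\cap\Sigma}\chi_{I(\sigma')}(v)\bigl(B_{I(\sigma')}(v,\sigma')-Qh_m^2\bigr).
\]
At each $v$, at most one of the cutoffs is nonzero; for $m=1$ the sum has only one term. The function $\Phi_m$ has period $Qh_m$ in $\sigma$ and is a polynomial of degree at most $P$ on each level-$m$ cell. Extend that polynomial to the disc of radius $h_m$ about the center of the cell. For $m\ge2$ we have $|B_I|\le2C_0Qh_m^2$ on the support of $\chi_I$, and $\chi_I$ is $4/(Qh_m)$-Lipschitz. Thus, on this disc,
\begin{equation}\label{eq:Phi}
\Phi_m(\cdot,\sigma)\text{ is }14C_0h_m\text{-Lipschitz}\quad(m\ge1),
\qquad|\Phi_m|\le2C_0Qh_m^2\quad(m\ge2).
\end{equation}
We set $F_m(\sigma):=[\Phi_m(\alpha+\beta t,\sigma)]_\pi$.

\emph{The first and last levels.} On a level-$1$ cell $I$ we have $\Phi_1=B_I$. So $\Pi-F_1=[(g-g_I)(\alpha+\beta t)]_\pi$ does not depend on $\xi$. Since $g-g_I$ is convex and nonnegative, Lemma~\ref{lem:chain}(ii) gives \eqref{eq:F1}.

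On a level-$\bar m$ cell, write $\Phi_{\bar m}=\sum_if_i(v)\xi^i$. Cauchy's estimate on $|\xi|\le2$ gives $|f_0\pm2^if_i|\le4C_0Qh_{\bar m}^2$. Since $|[f]_\pi|\le(2\nu+1)\sup|f|$ on the cube, the choice of $\bar m$ gives \eqref{eq:F3}.

\emph{The intermediate levels.} Fix $m<\bar m$ and a level-$(m+1)$ cell, with local coordinate $\xi$. Put $h:=h_m$ and $h':=h_{m+1}=h/R$. Let $\mathcal J$ be the set of level-$(m+1)$ cells that are translates of the fixed cell by multiples of $Qh$. Write
\[
\Delta(v,\xi):=\Phi_m-\Phi_{m+1}=\sum_if_i(v)\xi^i .
\]
For complex $|\xi|\le2$, the bounds \eqref{eq:Phi} apply at both levels. Fix $i\ge1$ and a sign, and let $f:=f_0\pm2^if_i$. By Cauchy's estimate, $f$ is $\Gamma$-Lipschitz with $\Gamma:=56C_0h$. We examine $f$ on two overlapping regions.

First, suppose that $|v-\sigma_J|\le Qh'/4$ for some $J\in\mathcal J$, and let $I$ be the level-$m$ cell containing $J$. Then $\chi_J(v)=1$. Also $\chi_I(v)=1$, because $Qh'/4+h/2\le Qh/4$. The tangents cancel, and $\Delta(v,\xi)=g_I(v)-g_J(v)$. Since $[\sigma_J-h',\sigma_J+h']\subseteq[\sigma_I-h,\sigma_I+h]$, the function $g_I-g_J$ is convex and nonnegative. So $f$ is convex and nonnegative on each of these intervals.

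Second, suppose that $|v-\sigma_J|\ge Qh'/8$ for all $J\in\mathcal J$. Note that $Qh'/8\ge h/2\ge h'$. Let $\varphi$ be the value of $\Phi_m$ at $v$ and $\xi=0$. It has the form $\chi B_I(v,\sigma_J)+(1-\chi)Qh^2$, with $\chi\in[0,1]$ and $I\supset J\in\mathcal J$. By \eqref{eq:growth},
\[
\varphi\ge c_0Qhh'/32 .
\]
Since $\partial_\sigma T_\sigma(v)=g''(\sigma)(v-\sigma)$, every complex $\sigma$ with $|\sigma-\sigma_J|\le h'$ satisfies
\[
|T_\sigma(v)-T_{\sigma_J}(v)|\le2C_0h'|v-\sigma_J|\le\frac{8C_0}{c_0R}\,B_I(v,\sigma_J).
\]
Also, $|\Phi_{m+1}|\le2C_0Qh'^2\le64C_0\varphi/(c_0R)$. Therefore, for $|\xi|\le2$,
\[
|\Delta(v,\xi)-\varphi|\le\frac{72C_0}{c_0R}\,\varphi\le\frac\varphi4 .
\]
It follows that $f_0(v)\ge3\varphi/4$ and, by Cauchy's estimate, $2^i|f_i(v)|\le\varphi/4$. Hence $f(v)\ge c_0Qhh'/64$.

Together, the two cases show that $f\ge0$ and that, at each $v$, either $f(v)\ge c_0Qhh'/64$ or $f$ is convex within distance $Qh'/8$ of $v$. The choice of $Q$ gives
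\[
\Gamma^2/(2\gamma)\le c_0Qhh'/64,\qquad \Gamma/\gamma\le Qh'/8 .
\]
So $f$ satisfies the hypotheses of Lemma~\ref{lem:chain}(iii). As $|\beta|\le1$, so does $t\mapsto f(\alpha+\beta t)$. This proves \eqref{eq:F2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Since $1/\theta=O(\ell)$, the size bound follows from Lemmas~\ref{lem:sort} and~\ref{lem:fold}.

(i) Put $\overline G(v):=g(v)+2\kappa v^2$. It equals $\widetilde G$ on $\V$. Its derivative is at least $c_0-4\kappa\ell Z>0$ on $[\underline v-\ell Z,\overline v]$, and both sides of the inequality $a-\mu\zeta\le U(E)$ lie in that interval. Hence, on the cube,
\[
\overline G(a-\mu\zeta)\le\widetilde G(U(E))\le E+\tau .
\]
The set $\mathcal C$ is convex and upward closed in $E$. By Lemma~\ref{lem:chain}(i), it suffices to solve \eqref{eq:C1}--\eqref{eq:C3} when $E+\tau=[\overline G(a-\mu t)]_\pi$. Take
\[
A_0=[t^2]_\pi,\qquad A_1=[g(a-\mu t)]_\pi,\qquad A_2=[(a-\mu t)^2]_\pi .
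\]
Then \eqref{eq:C1} holds, and Lemma~\ref{lem:fold}(ii) gives the first part of \eqref{eq:C2}.

Put $u:=a-\mu t-\sigma$ and $e:=t-s$, so that $u+\mu e=a-\mu s-\sigma$. Expanding the right-hand side shows that
\[
2u^2=\tfrac49e^2-4\mu(a-\mu s-\sigma)e+2\rho_1(u+e)^2+2\rho_2u^2+2\rho_3e^2,
\]
where $\rho_1=\mu$, $\rho_2=1-\mu$ and $\rho_3=2\mu^2-\mu-\frac29$. All three lie in $[0,1]$, because $\mu\in[2/3,1]$. Applying $[\cdot]_\pi$ in the variable $t$ gives \eqref{eq:C3}, with
\[
\Pi_1(\sigma)=\rho_1[(a+(1-\mu)t-\sigma)^2]_\pi,\quad
\Pi_2(\sigma)=\rho_2[(a-\mu t-\sigma)^2]_\pi,\quad
\Pi_3(\sigma)=\rho_3[(t-\sigma)^2]_\pi .
\]
These belong to $\Fold_{\rm sq}(A_0)$ by Lemma~\ref{lem:fold}(ii).

(ii) If $\zeta(z)>Z$, then $\mu\zeta(z)>\overline v-\underline v\ge a-U(y)$. Otherwise, evaluate all functions at $z$, and put $\sigma:=U(y)$, $s:=\zeta(z)$ and $v:=a-\mu\zeta(z)$. Lemma~\ref{lem:fold}(i), applied to \eqref{eq:C2} and \eqref{eq:C3}, gives
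\[
A_1\ge T_\sigma(v)-\theta\Lambda-\tau,\qquad
2A_2\ge2(2\sigma v-\sigma^2)+\bigl(\tfrac49-6\theta\bigr)\Lambda-6\tau .
\]
We have $\Lambda\ge0$, $\kappa\le1$ and $\kappa(\frac49-6\theta)\ge\theta$. So \eqref{eq:C1} yields
\[
y+8\tau\ge T_\sigma(v)+2\kappa(2\sigma v-\sigma^2)=\widetilde G(\sigma)+\widetilde G'(\sigma)(v-\sigma).
\]
Since $\widetilde G(\sigma)\ge y-\tau$ and $\widetilde G'(\sigma)\ge c_0$, we obtain $v-\sigma\le9\tau/c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:dual}, it suffices to construct $\mathcal P_j$ satisfying \eqref{eq:sandwich}. We drop the index $j$. Put $K:=\max_YU'$, and take $\tau=\Theta(\eta)$ small enough for $\widetilde G$ to exist and for $9\tau/c_0\le\eta/4$. Let
\[
\W':=\{w:\|w\|_1\le\omega,\ \ip wx\in Y\text{ for all }x\in\X\}\supseteq\W .
\]
This polytope has a representation of size $O(n)$, and $\psi$ is concave on $\W'\times\R_+$. Steps 1--3 treat $p=1$.

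\emph{Step 1: Binary moves.} Put $d_0:=\eta/(4K\omega)$. Round each of the $2n$ lengths $\widehat x_i-x_{\min,i}$ and $x_{\max,i}-\widehat x_i$ down to a multiple of $d_0$, and expand the multiple in binary. Each nonzero digit gives a \emph{move}, namely $-2^cd_0e_i$ for a length of the first kind and $2^cd_0e_i$ for one of the second. Here $0\le c<\ell$ with $\ell=O(L)$, and class $c$ contains $n_c\le2n$ moves.

For a vector $u$ of coefficients in $[0,1]$, let $x(u)\in\X$ be $\widehat x$ plus the corresponding combination of moves. Let $D(u)\ge\|x(u)-\widehat x\|_1$ be the same combination of their lengths. Define
\[
\psi^\circ(w,\lambda):=\min_{u\text{ binary}}\bigl\{U(\ip w{x(u)})+\lambda D(u)\bigr\}.
\]
By concavity in $u$, allowing fractional $u$ does not change the minimum. For each $x\in\X$, there is a fractional $u$ with $\|x(u)-x\|_\infty\le d_0$ and $D(u)\le\|x-\widehat x\|_1$. Hence $\psi\le\psi^\circ\le\psi+\eta/4$ on $\W'\times\R_+$.

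\emph{Step 2: One scale of $\lambda$.} Fix $\lambda_0>0$. For class $c$, create $\nu_c:=\min\{n_c,\lfloor Z/\delta_c\rfloor\}$ items of weight $\delta_c:=\lambda_02^cd_0$. The total weight is at most $\ell Z$, and $\nu\le2n\ell$. Let $\mathcal P(\lambda_0)$ consist of the triples $(w,\lambda,a)$ with $w\in\W'$, $\mu:=\lambda/\lambda_0\in[2/3,1]$ and $a\in\V$ for which some $E$ satisfies $(E,\mu,a)\in\mathcal C$ and
\begin{equation}\label{eq:link}
\ip w{x(u)}\ge E(z^{k(u)})\quad\text{for all binary $u$ with $k_c(u)\le\nu_c$ for every $c$.}
\end{equation}
Here $k_c(u)$ counts the selected moves of class $c$. Condition \eqref{eq:link} is an instance of Lemma~\ref{lem:sort}(i) on the moves, with $H_c(k)$ left free for $k>\nu_c$. Thus $\mathcal P(\lambda_0)$ has a representation of size $O(nL^7)$.

Suppose that $w,\mu,a$ lie in the stated ranges and $a\le\psi(w,\lambda)$. Identify the items of class $c$ with the $\nu_c$ moves of that class whose inner products with $w$ are smallest, in increasing order. Then $E(z):=\ip w{x(z)}$ satisfies \eqref{eq:link} and the hypothesis of Proposition~\ref{prop:core}(i). So $(w,\lambda,a)\in\mathcal P(\lambda_0)$.

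Conversely, let $(w,\lambda,a)\in\mathcal P(\lambda_0)$ and let $u$ be binary. If $k_c(u)>\nu_c$ for some $c$, then $\lambda D(u)>\frac23Z=\overline v-\underline v$, so $U(\ip w{x(u)})+\lambda D(u)\ge a$. Otherwise $\lambda D(u)=\mu\zeta(z^{k(u)})$, and Proposition~\ref{prop:core}(ii) applies with $y=\ip w{x(u)}$. Hence
\[
a\le\psi^\circ(w,\lambda)+\eta/4\le\psi(w,\lambda)+\eta/2 .
\]

\emph{Step 3: All scales of $\lambda$.} Put $\lambda_{\min}:=\eta/(2n\bar d)$ and $\lambda_{\max}:=\max\{K\omega,\lambda_{\min}\}$. The function $\psi(w,\cdot)$ is nondecreasing and $n\bar d$-Lipschitz, and it takes values in $\V$. It attains its maximum $U(\ip w{\widehat x})$ at $\lambda_{\max}$.

Cover $[\lambda_{\min},\lambda_{\max}]$ by $O(L)$ intervals $[2\lambda_0/3,\lambda_0]$, and let $\mathcal H$ be the convex hull of the corresponding polytopes $\mathcal P(\lambda_0)$. These are nonempty and bounded. Homogenizing their representations and adding the copies, as in~\cite{Balas}, therefore represents $\mathcal H$ in size $O(nL^8)$. By concavity, $a\le\psi+\eta/2$ on $\mathcal H$. Define
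\[
\mathcal P:=\{(w,\lambda,a):(w,\lambda',a')\in\mathcal H\text{ for some }\lambda'\le\lambda+\lambda_{\min},\ a'\ge a\}.
\]
The first implication in \eqref{eq:sandwich} follows from Step~2 with $\lambda'=\min\{\lambda+\lambda_{\min},\lambda_{\max}\}$ and $a'=\max\{a,\underline v\}$. The second follows from $\psi(w,\lambda')\le\psi(w,\lambda)+\eta/2$.

\emph{Step 4: The case $p=\infty$.} The least return within distance $\rho$ of $\widehat x$ is
\[
y(\rho)=\ip w{\widehat x}-\sum_i\Bigl((w_i)_+\min\{\rho,\widehat x_i-x_{\min,i}\}+(-w_i)_+\min\{\rho,x_{\max,i}-\widehat x_i\}\Bigr).
\]
Let $\rho_0\le\dots\le\rho_{2n}$ list $0$ and the $2n$ lengths. The function $y$ is affine between consecutive $\rho_k$ and constant after the last. By concavity, $\psi=\min_k\{U(y(\rho_k))+\lambda\rho_k\}$. Using $\mathcal C$ with no items, define $\mathcal P$ by
\[
y_k\in Y,\quad y_k\le y(\rho_k),\quad v_k\in\V,\quad v_k\ge a-\lambda\rho_k,\quad(y_k,1,v_k)\in\mathcal C\qquad(0\le k\le2n).
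\]
With upper bounds for $(\pm w_i)_+$ and running sums as auxiliary variables, the constraints $y_k\le y(\rho_k)$ have total size $O(n)$. The whole system has size $O(nL^6)$. If $a\le\psi$, Proposition~\ref{prop:core}(i) shows that $y_k=y(\rho_k)$ and $v_k=U(y_k)$ are feasible. Proposition~\ref{prop:core}(ii) gives the second implication in \eqref{eq:sandwich}.
\end{proof}

\section{Hard Instances with Polyhedral Support}\label{app:lower}

We use the factorization method of Yannakakis~\cite{Yannakakis}, in its form for approximate LPs~\cite{BFPS}. The matrix below is a blockwise version of the one used by Kwan, Sauermann and Zhao~\cite{KSZ} to separate rank from nonnegative rank. Their bound concerns the zero pattern, whereas we need one that survives a positive shift. For this we adapt the idea of fixing blocks of low entropy from~\cite{GLMWZ}. The support encodes digits in a single scalar, as in the hardness proofs of~\cite{PV,Matsui}, and is a relaxation in the style of~\cite{SA}.

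Auxiliary notation in this appendix is local. Fix $k\ge3$, put $m:=k^2$, and let $q$ be a large power of two. Implied constants depend on $k$. For digits $a_i,b_i\in\{0,\dots,q-1\}$, let $a_i\cdot b_i\in\{0,1\}$ be the inner product modulo $2$ of their binary expansions. For $a,b\in\{0,\dots,q-1\}^m$, define
\[
S(a,b):=\prod_{j=0}^k\Bigl(\sum_{i=1}^ma_i\cdot b_i-jk\Bigr)^2 .
\]
The entries are nonnegative integers of size $O(1)$. They vanish exactly when $k$ divides $\sum_ia_i\cdot b_i$. Expanding the product writes $S(a,\cdot)$ as a sum of $O(1)$ terms, each bounded by $O(1)$ and depending on at most $2k+2$ digits of $b$.

\begin{lemma}[Shift-Stable Nonnegative Rank]\label{lem:rank}
If $S\le S'\le S+1/q$ entrywise and $S'$ is a sum of $R$ nonnegative rank-one matrices, then $R=\Omega(q^{m-2k})$.
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the zero set of $S$. We first show that, for large $q$, every rectangle $A\times B$ satisfies
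\begin{equation}\label{eq:rect}
|A||B|\le q^{m+2k}+q^{1/2}\,|(A\times B)\cap\mathcal Z| .
\end{equation}
We may assume $|A||B|>q^{m+2k}$. For $a\in A$ and $T\subseteq\{1,\dots,m\}$, count the members of $A$ that agree with $a$ on $T$, and round the count down to a power of two. Let $(\alpha_T)_T$ be the most frequent vector of rounded counts, attained on $A'\subseteq A$. Then $|A'|\ge|A|/(1+m\log_2q)^{2^m}$. Define $(\beta_T)_T$ and $B'$ in the same way.

Choose $X$ to maximize $\alpha_X\beta_Xq^{(1+1/k)|X|}$. Comparing with the empty set and using $\alpha_X,\beta_X\le q^{m-|X|}$ gives
\[
q^{m+2k}/4\le q^{m+(m-|X|)+k}.
\]
So $m-|X|\ge k$ when $q>4$.

Fix values $(a_X,b_X)$ that occur in $A'\times B'$, and a nonempty set $T$ disjoint from $X$. The sum of $(-1)^{\sum_{i\in T}a_i\cdot b_i}$ over the pairs in $A'\times B'$ with these values equals $u^\top Hv$. Here $H$ is a Hadamard matrix, of norm $q^{|T|/2}$, and $u,v$ count the occurrences of each $a_T$ and $b_T$. We have $\|u\|_2^2\le\|u\|_1\|u\|_\infty\le4\alpha_X\alpha_{X\cup T}$, and similarly for $v$. By the choice of $X$,
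\[
|u^\top Hv|\le4q^{|T|/2}\sqrt{\alpha_X\beta_X\alpha_{X\cup T}\beta_{X\cup T}}\le4\alpha_X\beta_Xq^{-1/(2k)} .
\]
At most $|A||B|/(\alpha_X\beta_X)$ values $(a_X,b_X)$ occur.

Now take the most frequent bit pattern $(a_i\cdot b_i)_{i\in X}$ on $A'\times B'$. By Fourier inversion on the remaining bits, each extension of this pattern to all $m$ bits is attained by at least
\[
2^{-m}|A'||B'|-4q^{-1/(2k)}|A||B|\ \ge\ q^{-1/2}|A||B|
\]
pairs, when $q$ is large. At least $k$ bits are free, so some extension has weight divisible by $k$. This proves \eqref{eq:rect}.

Scale each rank-one summand $uv^\top$ of $S'$ so that $\max v=1$; then $\max u=O(1)$. The identity
\[
u_av_b=\int_0^{\max u}\!\!\int_0^1\mathbf 1[u_a>s]\,\mathbf 1[v_b>t]\,dt\,ds
\]
writes the summand as a mixture of rectangles of total mass $O(1)$. Integrating \eqref{eq:rect} and summing over the summands gives
\[
\sum_{a,b}S'(a,b)\le O(Rq^{m+2k})+q^{1/2}\sum_{(a,b)\in\mathcal Z}S'(a,b)\le O(Rq^{m+2k})+q^{2m-1/2}.
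\]
The left side is at least $4^{-m}q^{2m}$, since at least that many pairs have $\sum_ia_i\cdot b_i=1$. The lemma follows.
\end{proof}

For $i=0,\dots,m$, put $s_i:=(100q)^{-i}$, and define the following functions of $b$:
\[
d_i:=\sum_{j>i}s_jb_j,\qquad r_i:=e^{-d_i}-1+d_i,\qquad D:=\tfrac14+d_0 .
\]
The pair $(d_i,r_i)$ lies in the rectangle $\mathcal R_i:=[0,s_i/100]\times[0,s_i^2/10^4]$. Form a list of $[0,1]$-valued functions of $b$ consisting of
\begin{enumerate}
\item[(a)] the functions $1$, $100d_0$ and $h_*:=4(1-e^{-D})-\frac12$;
\item[(b)] the indicator of each assignment of values to at most $2k+2$ digits;
\item[(c)] the products of each $\mathbf 1[b_i=j]$ with $100d_i/s_i$, $1-100d_i/s_i$, $10^4r_i/s_i^2$ and $1-10^4r_i/s_i^2$.
\end{enumerate}
Append $1-h$ for every listed function $h$. Then double the length of the list by appending copies of $2d_0$. The final list $h_1,\dots,h_n$ has $n=O(q^{2k+2})$ and $\sum_lh_l=nD$. Let $\mathcal K$ be the convex cone that it generates.

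\begin{lemma}[Digit Certificate]\label{lem:digit}
There is $\kappa_0=\Theta(q^{-2m})$ such that $B_\sigma(d_0)+\kappa_0S(a,\cdot)\in\mathcal K$ for every $a$ and every $\sigma\in[0,1/100]$, where $B_\sigma(x):=e^{-x}-e^{-\sigma}+e^{-\sigma}(x-\sigma)$.
\end{lemma}

\begin{proof}
For $x\in[0,1/100]$, we have
\[
B_\sigma(x+d_i)=B_\sigma(x)+B_\sigma'(x)d_i+e^{-x}r_i,
\]
with $0.49(x-\sigma)^2\le B_\sigma(x)\le0.5(x-\sigma)^2$ and $|B_\sigma'(x)|\le|x-\sigma|$. Regard the right side as an affine function of $(d_i,r_i)$ on all of $\mathcal R_i$. It is at least $(x-\sigma)^2/3$ if $|x-\sigma|\ge s_i/10$, and at most $s_i^2/100$ if $|x-\sigma|\le s_i/10$. By (c), the cone $\mathcal K$ contains the product of $\mathbf 1[b_i=j]$ with any affine function of $(d_i,r_i)$ that is nonnegative on $\mathcal R_i$.

We choose digits $b_1^*,b_2^*,\dots$ in turn, starting from $x_0:=0$. At step $i$, suppose that some digit $b_i^*$ makes $x_i:=x_{i-1}+s_ib_i^*$ satisfy $|x_i-\sigma|\le s_i/10$. Consider
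\[
B_\sigma(x_{i-1}+d_{i-1})-B_\sigma(x_i+d_i).
\]
This difference vanishes when $b_i=b_i^*$. For each other value of $b_i$ we have $|x_{i-1}+s_ib_i-\sigma|\ge0.9s_i$, so the difference is an affine function that is at least $s_i^2/4$ on $\mathcal R_i$. Thus it remains in $\mathcal K$ after subtracting $(s_i^2/4)\mathbf 1[b_i\ne b_i^*]$.

If there is no such digit at step $i$, then $B_\sigma(x_{i-1}+d_{i-1})-s_i^2/300\in\mathcal K$. In that case we stop and choose the remaining digits arbitrarily. If we never stop, the last term $B_\sigma(x_m)$ is a nonnegative constant. Put $\Delta(b):=\sum_i\mathbf 1[b_i\ne b_i^*]$. In both cases, telescoping and (b) give
\[
B_\sigma(d_0)-\frac{s_m^2}{300m}\,\Delta\in\mathcal K .
\]

If $f$ depends only on the digits in a set $T$ with $|T|\le2k+2$, then so does $f-f(b^*)+2\|f\|_\infty\sum_{i\in T}\mathbf 1[b_i\ne b_i^*]$. This function is nonnegative, so it lies in $\mathcal K$ by (b). Summing over the terms of $S(a,\cdot)$ and using $S(a,b^*)\ge0$, we get $S(a,\cdot)+C\Delta\in\mathcal K$ for some $C>0$ depending only on $k$. Take $\kappa_0:=s_m^2/(300mC)$.
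\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} Let $\X$ consist of the points $x=-\frac12(\mathsf Eh_1,\dots,\mathsf Eh_n)$, where $\mathsf E$ is a linear functional on the span of the list with $\mathsf Eh_l\ge0$ for all $l$ and $\mathsf E1\le1$. This set is a subspace intersected with $n+1$ half-spaces, so $r_\X\le3n+1$. Since $1-h_l\in\mathcal K$ for every $l$, it lies in $[-1/2,0]^n$, and $\mathsf E1=0$ only at $x=0$. Moreover, $\|x\|_1=\frac n2\mathsf ED$. Evaluation at $b$ gives a point $x^b\in\X$. Take the sample $\widehat x_1=0$ and the radius $\varepsilon=n/8$, and put $\kappa:=e^{-1/4}\kappa_0$.

\emph{Good portfolios.} For each $a$, we construct $w^a$ in the simplex with
\[
\sum_lw^a_lh_l=\tfrac12h_*+\tfrac14-2\kappa S(a,\cdot)=2\bigl(1-e^{-D}-\kappa S(a,\cdot)\bigr).
\]
Write $2\kappa S(a,\cdot)=\sum_h\gamma_hh$ over the indicators in (b), where $\sum_h|\gamma_h|=O(q^{2k+2-2m})\le1/8$ for large $q$. Put weight $1/2$ on $h_*$. Put weight $|\gamma_h|$ on $h$ if $\gamma_h<0$, and on $1-h$ if $\gamma_h>0$. Put weight $\frac14-\sum_h(\gamma_h)_+$ on the constant $1$, and the remaining weight on the constant $0$.

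Suppose that $\mathsf E1=1$. Then $\sigma:=\mathsf Ed_0\in[0,1/100]$, and Lemma~\ref{lem:digit} gives
\[
1+\ip{w^a}x=\mathsf E\bigl[e^{-D}+\kappa S(a,\cdot)\bigr]\ge e^{-\mathsf ED}.
\]
Thus $\log(1+\ip{w^a}x)\ge-\frac2n\|x\|_1$ at such points. By concavity along segments to $0$, this inequality holds on all of $\X$. Hence $\phi(w^a)\ge-1/4$.

\emph{Valid inequalities.} The distribution with mass $p_b:=1/(4D(b))$ at $x^b$ and the remaining mass at $0$ has transport cost $\varepsilon$. Since $\log y\le ye^{D(b)}-1-D(b)$, every $w\in\W$ satisfies
\[
\phi(w)\le\Psi_b(w)-\tfrac14,\qquad \Psi_b(w):=p_b\bigl(e^{D(b)}(1+\ip w{x^b})-1\bigr).
\]

\emph{Factorization.} Put $\eta_q:=\kappa/q$, and consider an $\eta_q$-certified LP with $R$ inequalities. Add the constraint that its objective is at least $-1/4$. For each $a$, the resulting polyhedron contains a point with $w=w^a$. For each $b$, the affine function $\Psi_b(w)+\eta_q$ is nonnegative on this polyhedron. By Farkas' lemma, it equals there a nonnegative combination of the $R+1$ slacks and the constant $1$. Therefore the matrix
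\[
\Psi_b(w^a)+\eta_q=\kappa\bigl(p_be^{D(b)}S(a,b)+1/q\bigr)
\]
is a sum of at most $R+2$ nonnegative rank-one matrices. Since $D(b)\in[0.25,0.26]$, we have $p_be^{D(b)}\ge1$. After rescaling the columns, Lemma~\ref{lem:rank} gives $R=\Omega(q^{k^2-2k})$.

Finally, $\eta_q=\Theta(q^{-2k^2-1})$ and $n+r_\X=O(q^{2k+2})$. Choose $k$ so that
\[
\frac{2k+2}{2k^2+1}<\beta,\qquad\frac{k^2-2k}{2k^2+1}>\frac12-\beta .
\]
For small $\eta$, take the largest power of two $q$ with $\eta_q\ge\eta$. Then $\eta_q=\Theta(\eta)$, and every $\eta$-certified LP is $\eta_q$-certified. The theorem follows.
\end{proof}

\end{document}
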